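\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,graphicx}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\fu}{\overline{f}}
\newcommand{\fl}{\underline{f}}

\begin{document}

\title{The Minimax Regret of Conservative Contextual Combinatorial Cascading Bandits at Every Observation Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conservative Cascading Bandits at Every Observation Probability}
\institute{}
\maketitle

\begin{abstract}
In the conservative contextual combinatorial cascading bandit ($C^4$-bandit), an agent recommends lists of up to $K$ items, observes a prefix of each list, and must keep its cumulative reward above a fraction $1-\epsilon$ of a baseline. For general monotone Lipschitz rewards, the known regret bounds grow polynomially in $1/p^*$, where $p^*$ is the smallest probability of observing a whole list. This probability can be exponentially small or zero. We give an algorithm that knows neither $p^*$ nor the horizon $T$. With $d$-dimensional contexts and baseline reward $u_0$, its regret is, up to logarithms,
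\[
\min\Big\{d\sqrt{\tfrac{KT}{p^*}},\,(dKT)^{2/3}\Big\}
+\min\Big\{\tfrac{Kd^2}{p^*\epsilon u_0},\,d\sqrt{\tfrac{KT}{p^*\epsilon}},\,dK\sqrt{\tfrac{T}{\epsilon}}\Big\},
\]
whether or not $u_0$ is known. We prove that this rate, capped at $T$, is minimax optimal for every $p^*\in[0,1]$. In particular, the regret is sublinear under every stopping rule. The additive price of conservatism is linear in $1/\epsilon$ when lists are fully observed, but it is necessarily quadratic at $p^*=0$.
\end{abstract}

\section{Introduction}

A recommender system has to learn what its users like while it is serving them. The multi-armed bandit is the standard model of this task. An algorithm is judged by its regret, the reward it loses against an agent that knows the users' preferences from the start.

Several variants bring the model closer to practice. In a contextual bandit, the expected weight of an item is a linear function of a feature vector. In a cascading bandit, the action is a list, the user reads it from the top, and only the items read before the user stops are observed. In a conservative bandit, the agent must at all times have earned nearly as much as an existing baseline strategy.

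Wang, Zhao, Li and Shao \cite{wang2021} combine these variants into the $C^4$-bandit. They allow any stopping rule and any monotone Lipschitz reward. Their main theorem bounds the regret of the algorithm $C^4$-UCB by
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{d\sqrt{KT}}{p^*}\Big)+O\Big(\frac{K^2d^4\,\Delta_h}{(p^*)^4\,\epsilon u_0\,(\epsilon u_0+\Delta_l)^3}\Big),
\end{equation}
where $\Delta_l$ and $\Delta_h$ are lower and upper bounds on the suboptimality of the baseline.

The weak point of \eqref{eq:old} is $p^*$. If users stop at their first click and click each item with probability $1/2$, then $p^*=2^{1-K}$. If some users never reach the end of a list, then $p^*=0$. Without the conservative constraint, Liu et al.\ \cite{liu2023} reduce the factor $1/p^*$ to $1/\sqrt{p^*}$. They remove it when rarely observed items have a proportionally small effect on the reward. That condition holds for the click probability. It fails, for example, when feedback ends at the first click but the list is scored by its total discounted relevance. For general triggered-arm problems, a dependence on $1/p^*$ is known to be unavoidable \cite{wangchen2017}.

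A cascade has more structure than a general triggering process, because its first position is always observed. This paper works out how much that fact is worth to a conservative agent. Section 3 states the model. Section 4 presents the algorithm $C^4$-Probe, which occasionally moves the most uncertain item of the optimistic list to the top. Section 5 proves upper bounds for known and unknown baseline rewards, followed by a matching lower bound.

There are three contributions. First, we prove a regret bound for the general $C^4$-bandit that stays sublinear as $p^*\to0$. The earlier algorithm cannot achieve this, since its regret can be linear at $p^*=0$. Second, we show that without position discounts the bound is optimal up to logarithms in $T,d,K,p^*,\epsilon$ and $u_0$ simultaneously. When $d$ is at least a constant multiple of $\ln T$, this remains true even if the agent is told the exact expected reward of every list it shows. Third, we show that censored feedback changes the price of conservatism. For constant $u_0$, the additive price is $\tilde O(Kd^2/(p^*\epsilon))$ when $p^*\ge\epsilon/K$ and $\tilde O(K^2d^2/\epsilon^2)$ below that threshold, and the exponent $2$ cannot be lowered. Table~\ref{tab} compares the bounds.

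\begin{table}[htbp]
\centering
\caption{Regret for general Lipschitz rewards. Logarithms are omitted, there is no position discount, and the Lipschitz and noise constants equal one. Here $\kappa_0=\min\{K/p^*,K^2\}$, and every entry is capped at $T$.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|c|}
\hline
algorithm & learning term & cost of the constraint & sublinear at $p^*=0$\\
\hline
$C^3$-UCB \cite{li2016} & $d\sqrt{KT}/p^*$ & not conservative & no\\
VAC$^2$-UCB \cite{liu2023} & $d\sqrt{KT/p^*}$ & not conservative & no\\
$C^4$-UCB \cite{wang2021} & $d\sqrt{KT}/p^*$ & $\frac{K^2d^4\Delta_h}{(p^*)^4\epsilon u_0(\epsilon u_0+\Delta_l)^3}$ & no\\
$C^4$-Probe & $\min\{d\sqrt{KT/p^*},(dKT)^{2/3}\}$ & $\min\{\frac{Kd^2}{p^*\epsilon u_0},d\sqrt{\kappa_0T/\epsilon}\}$ & yes\\
lower bound (Theorem~\ref{thm:lower}) & same as $C^4$-Probe & same as $C^4$-Probe & \\
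\hline
\end{tabular}}
\end{table}

\section{Related Work}

\textbf{Contextual Bandit} Abbasi-Yadkori et al.\ \cite{abbasi2011} obtain $\tilde O(d\sqrt T)$ regret for linear bandits. We use their confidence sets and the usual log-determinant argument. Rusmevichientong and Tsitsiklis \cite{rusmevichientong2010} prove an $\Omega(d\sqrt T)$ lower bound by means of a Gaussian prior. Dong et al.\ \cite{dong2021} use a reward with a large flat region to make reward feedback uninformative. Our lower bound borrows both devices.

\textbf{Combinatorial Bandit} Chen et al.\ \cite{chen2016} introduce probabilistically triggered arms. Wang and Chen \cite{wangchen2017} remove the inverse triggering probability under a triggering probability modulated (TPM) smoothness condition, and show that it cannot be removed in general. Liu et al.\ \cite{liu2023} treat the contextual case. They prove $\tilde O(d\sqrt{KT})$ regret under TPM smoothness, and a leading term $\tilde O(d\sqrt T)$ under a variance-modulated strengthening of it. Without modulation by triggering probabilities, their bound retains the factor $1/\sqrt{p^*}$. As they do, we relate observation probabilities to actual observations through conditional expectations.

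\textbf{Cascading Bandit} Kveton et al.\ \cite{kveton2015} introduce the model. Li et al.\ \cite{li2016} add contexts, position discounts and general rewards, and Vial et al.\ \cite{vial2022} give variance-aware bounds for the click model. The closest precedent for our probes is the work of Chaudhuri and Tewari \cite{chaudhuri2017}. They study ranking when only the top items are observed, explore by placing items on top, and find minimax regret $T^{2/3}$ for measures such as discounted cumulative gain. A minimum of a $\sqrt T$ rate and a $T^{2/3}$ rate also arises for stochastic feedback graphs \cite{esposito2022}. Neither of these two works has a baseline constraint.

\textbf{Conservative Bandit} Wu et al.\ \cite{wu2016} introduce the constraint. It has since been studied for linear rewards \cite{kazerouni2017,garcelon2020}, combinatorial semi-bandits \cite{zhang2019}, general function classes \cite{deb2025} and dueling feedback \cite{deb2026}. Du et al.\ \cite{du2021} and Yang et al.\ \cite{yang2022} give reductions from conservative to unconstrained learning. For linear bandits with a fixed baseline gap $\Delta_0$, Yang et al.\ show that the additive price is $\tilde\Theta(d^2\Delta_0/(\epsilon u_0(\epsilon u_0+\Delta_0)))$, which is at most linear in $1/\epsilon$. Our lower bound follows \cite{wu2016,yang2022} in comparing the budget that the constraint provides with the budget that learning requires. In a cascade, the comparison has to cover two sources of information with different costs.

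\section{Problem Formulation}

We use the model of \cite{li2016,wang2021}. Let $E$ be a finite set of items, and let $S$ be the set of nonempty lists of at most $K$ distinct items. In round $t$ the agent sees a context $x_{t,a}\in\mathbb R^d$ for each $a\in E$. The contexts may depend on the past. The expected weight of item $a$ is $w_{t,a}=\theta_*^\top x_{t,a}$, where $\theta_*$ is unknown, and we write $w_t=(w_{t,a})_{a\in E}$.

The agent plays either a list $A_t=(a^t_1,\dots,a^t_{|A_t|})\in S$ or the baseline $A_0$. If it plays a list, the user examines the first $O_t\ge1$ items. The agent observes $O_t$ and the weights
\[
y_{t,k}=w_{t,a^t_k}+\xi_{t,k},\qquad k\le O_t .
\]
We set $O_t=0$ when $A_t=A_0$. A list $A$ has expected reward $f(A,w_t)$ for a known function $f$. The baseline has expected reward $f(A_0,w_t)=u_0\in(0,1]$. For a given $\epsilon\in(0,1]$, the conservative constraint is
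\begin{equation}\label{eq:constraint}
\sum_{s=1}^t f(A_s,w_s)\ge(1-\epsilon)u_0t\qquad\text{for all }t .
\end{equation}

Let $\gamma_1,\dots,\gamma_K\in[0,1]$ be the position discounts. The next three assumptions are those of \cite{wang2021}, with rewards normalized to $[0,1]$ and the noise condition written out for each position.

\begin{assumption}\label{as:f}
For each $A=(a_1,\dots,a_{|A|})\in S$, the function $f(A,\cdot):[0,1]^E\to[0,1]$ is nondecreasing in each coordinate, and
\[
|f(A,w)-f(A,w')|\le B\sum_{k=1}^{|A|}\gamma_k|w(a_k)-w'(a_k)| .
\]
\end{assumption}

\begin{assumption}\label{as:noise}
Conditionally on everything that precedes the observation $y_{t,k}$, including the event $O_t\ge k$, the noise satisfies $\E[e^{\lambda\xi_{t,k}}]\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$.
\end{assumption}

\begin{assumption}\label{as:norm}
$\|\theta_*\|_2\le1$, and $\|x_{t,a}\|_2\le1$ and $w_{t,a}\in[0,1]$ for all $t$ and $a$.
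\end{assumption}

Let $\F_t$ be generated by the first $t-1$ rounds and the contexts of round $t$. The user's response depends on the agent's random choices in round $t$ only through $A_t$. We let $p^*\in[0,1]$ be a number such that
\[
\Prob(O_t=|A|\mid\F_t,A_t=A)\ge p^*\qquad\text{for all $t$ and all $A\in S$}.
\]
The value $p^*=0$ is allowed and imposes no condition.

The agent has an oracle $\mathcal O_S$ such that $f(\mathcal O_S(w),w)\ge\alpha\max_{A\in S}f(A,w)$, where $\alpha\in(0,1]$. Put $f_t^*=\max_{A\in S}f(A,w_t)$ and define
\[
b_t=\max\{\alpha f_t^*,u_0\},\qquad r_t=b_t-f(A_t,w_t),\qquad \Reg(T)=\sum_{t=1}^Tr_t .
\]
The expectation of $\Reg(T)$ is at least the $\alpha$-regret of \cite{wang2021}. That paper also makes the following assumption. We use it only in one additional bound, which allows a direct comparison with \eqref{eq:old}.

\begin{assumption}\label{as:gap}
There are $0\le\Delta_l\le\Delta_h$ with $\Delta_l\le\alpha f_t^*-u_0\le\Delta_h$ for all $t$.
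\end{assumption}

\section{Algorithms}

One procedure handles both situations. It maintains an interval $[l_t,h_t]\subseteq[0,1]$ for $u_0$, and only the definition of this interval changes between them. Fix $\delta\in(0,1)$, and let $\clip$ denote projection onto $[0,1]$.

\subsection{Known Baseline Reward}

When $u_0$ is known, we take $l_t=h_t=u_0$.

\subsubsection{Construction of confidence set}
We run ridge regression on all observed weights:
\[
V_t=I+\sum_{s\le t}\sum_{k\le O_s}x_{s,a^s_k}x_{s,a^s_k}^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{s\le t}\sum_{k\le O_s}y_{s,k}\,x_{s,a^s_k}.
\]

\begin{lemma}[\cite{abbasi2011}, Theorem 2]\label{lem:conf}
Let $\beta_t=1+R\sqrt{\ln\det V_t+2\ln(1/\delta)}$. Under Assumptions \ref{as:noise} and \ref{as:norm}, with probability at least $1-\delta$, we have $\|\hat\theta_t-\theta_*\|_{V_t}\le\beta_t$ for all $t\ge0$.
\end{lemma}

The confidence bounds of an item and their width are
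\begin{align*}
U_t(a)&=\clip\big(\hat\theta_{t-1}^\top x_{t,a}+\beta_{t-1}\|x_{t,a}\|_{V_{t-1}^{-1}}\big),\\
L_t(a)&=\clip\big(\hat\theta_{t-1}^\top x_{t,a}-\beta_{t-1}\|x_{t,a}\|_{V_{t-1}^{-1}}\big),\qquad z_t(a)=U_t(a)-L_t(a).
\end{align*}
Let $\mathcal E$ be the event that $L_t\le w_t\le U_t$ and $l_t\le u_0\le h_t$ for all $t$. For a known baseline, Lemma~\ref{lem:conf} gives $\Prob(\mathcal E)\ge1-\delta$.

The \emph{optimistic list} is $G_t=\mathcal O_S(U_t)$. Its reward bounds and their width are
\[
\fu_t=f(G_t,U_t),\qquad \fl_t=f(G_t,L_t),\qquad W_t=\fu_t-\fl_t .
\]
The \emph{probe} $P_t$ is obtained from $G_t$ by moving an item with the largest $z_t$ to the first position. A probe may earn nothing, because $f$ can depend on the order in an arbitrary way. However, it always reveals the weight of that item.

\subsubsection{Guarantee of conservative constraint}
Algorithm~\ref{alg} randomizes among $P_t$, $G_t$ and $A_0$. The probability of a probe is small enough that its expected regret is at most $W_t$, and it never exceeds $\epsilon/6$. When $G_t$ might be much worse than the baseline, it is played with probability inversely proportional to its possible loss. This rule resembles inverse gap weighting \cite{abe1999}, with a confidence width in place of an estimated gap.

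\begin{algorithm}[htbp]
\caption{$C^4$-Probe.}\label{alg}
\KwIn{$\epsilon$, $\delta$, $R$, the reward function $f$, the oracle $\mathcal O_S$}
$\eta\leftarrow\epsilon/6$, \ $T_0\leftarrow\lceil\ln(1/\delta)/\epsilon\rceil$, \ $V_0\leftarrow I$, \ $\hat\theta_0\leftarrow0$\;
\For{$t=1,2,\dots$}{
Observe the contexts and compute $U_t,L_t,l_t,h_t,G_t,P_t,\fu_t,\fl_t,W_t$\;
\eIf{$t\le T_0$, or $\fu_t\le l_t$, or both $\fl_t<h_t$ and $W_t<h_t-l_t$}{
Play $A_0$ \tcp*[r]{passive round}
}{
$M_t\leftarrow\max\{\fu_t,h_t\}$, \ $\rho_t\leftarrow W_t/M_t$ \tcp*[r]{active round}
$\pi_t\leftarrow\min\{\rho_t,\eta\}$, \ $q_t\leftarrow1$\;
\If{$\fl_t<h_t$ and $\rho_t>\eta$}{$q_t\leftarrow\eta/\rho_t$ \tcp*[r]{throttled round}}
Play $P_t$ with probability $\pi_t$, $G_t$ with probability $(1-\pi_t)q_t$, and $A_0$ otherwise\;
}
Update $V_t$, $\hat\theta_t$ and $\beta_t$\;
}
\end{algorithm}

In an active round $M_t\ge\fu_t>l_t\ge0$, so $\rho_t$ is well defined. The algorithm calls the oracle once per round, and it uses neither $T$ nor $p^*$. The next lemmas hold for any $\F_t$-measurable interval $[l_t,h_t]$.

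\begin{lemma}\label{lem:geom}
On $\mathcal E$, we have $\alpha f_t^*\le\fu_t$ in every round. In every active round,
\[
u_0\le b_t\le M_t\le1\qquad\text{and}\qquad f(G_t,w_t)\ge\fl_t\ge M_t-2W_t .
\]
In every throttled round, we also have $u_0\ge M_t-2W_t$.
\end{lemma}
\begin{proof}
Monotonicity gives $\alpha f_t^*\le\alpha\max_Af(A,U_t)\le\fu_t$ and $f(G_t,w_t)\ge\fl_t$. Together with $u_0\le h_t$, the first of these gives $b_t\le M_t$.

Consider an active round. If $\fl_t\ge h_t$, then $M_t=\fu_t=\fl_t+W_t$ and the round is not throttled. Otherwise the intervals $[\fl_t,\fu_t]$ and $[l_t,h_t]$ intersect, and the second has length at most $W_t$. Their union is then an interval of length at most $2W_t$ with right endpoint $M_t$, and it contains both $\fl_t$ and $u_0$. \qed
\end{proof}

We will use a standard martingale bound three times.

\begin{lemma}\label{lem:ville}
Let $X_t\in[0,1]$ be $\F_{t+1}$-measurable, and let $\bar X_t=\E[X_t\mid\F_t]$. Each of the following holds for all $T$ simultaneously with probability at least $1-\delta$:
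\[
\text{\rm(a)}\ \sum_{t\le T}X_t\le2\sum_{t\le T}\bar X_t+\ln\frac1\delta,\qquad
\text{\rm(b)}\ \sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2\ln\frac1\delta .
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{t\le T}(X_t-2\bar X_t)$ and $\exp\sum_{t\le T}(\bar X_t/2-X_t)$ are nonnegative supermartingales that start at $1$. By Ville's inequality, each exceeds $1/\delta$ with probability at most $\delta$. \qed
\end{proof}

\begin{lemma}\label{lem:safe}
Outside an event of probability $\delta$, the event $\mathcal E$ implies \eqref{eq:constraint}.
\end{lemma}
\begin{proof}
Let $X_t=(1-f(A_t,w_t)/u_0)^+\in[0,1]$, and work on $\mathcal E$. Playing $A_0$ gives $X_t=0$, and so does playing $G_t$ when $\fl_t\ge h_t$. In an active round with $\fl_t<h_t$, Lemma~\ref{lem:geom} shows that playing $G_t$ gives $X_t\le1-\fl_t/M_t\le2\rho_t$, and in such a round $q_t\rho_t\le\eta$. A probe has probability at most $\eta$.

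Thus $\bar X_t\le3\eta=\epsilon/2$ in every round, and $X_t=0$ for $t\le T_0$. For $t>T_0$, Lemma~\ref{lem:ville}(a) yields
\[
\sum_{s\le t}X_s\le\epsilon(t-T_0)+\ln(1/\delta)\le\epsilon t .
\]
Since $f(A_s,w_s)\ge u_0(1-X_s)$, the constraint follows. \qed
\end{proof}

\subsection{Unknown Baseline Reward}

When $u_0$ is unknown, we suppose that each play of $A_0$ returns $u_0$ plus conditionally $R$-sub-Gaussian noise. The experiments of \cite{wang2021} also estimate $u_0$ from noisy rewards, whereas their analysis estimates it from the contexts of the baseline items. We need no contexts for the baseline.

Let $n_t$ be the number of plays of $A_0$ before round $t$, and let $\hat u_t$ be the average of their returns. Set $[l_t,h_t]=[0,1]$ if $n_t=0$. Otherwise set
\begin{equation}\label{eq:base}
l_t=\clip(\hat u_t-e_t),\quad h_t=\clip(\hat u_t+e_t),\quad
e_t=R\sqrt{\frac{2}{n_t}\ln\frac{2n_t(n_t+1)}{\delta}} .
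\end{equation}

\begin{lemma}\label{lem:base}
With the intervals \eqref{eq:base}, $\Prob(\mathcal E)\ge1-2\delta$.
\end{lemma}
\begin{proof}
The noises of successive baseline plays are conditionally $R$-sub-Gaussian. By Azuma's inequality, the interval built from the first $n$ plays misses $u_0$ with probability at most $\delta/(n(n+1))$. Sum over $n$ and add the failure probability of Lemma~\ref{lem:conf}. \qed
\end{proof}

\section{Regret Analysis}

We first define the quantities that appear in the bounds. Let $C_\gamma=\sum_k\gamma_k^2$ and $S_\gamma=\sum_k\gamma_k$, and put
\[
\kappa=\frac{\max\{1,B^2C_\gamma\}}{p^*},\qquad
\kappa_0=\min\big\{\kappa,\ \max\{1,B^2S_\gamma^2\}\big\}.
\]
These measure how slowly the agent learns from optimistic lists and from probes, respectively. Both are at least $1$. If $p^*=0$, then $\kappa=\infty$ and upper bounds involving $\kappa$ are void, but $\kappa_0$ is finite. Next let
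\[
D=d\ln\Big(1+\frac{KT}{d}\Big),\quad
\beta=1+R\sqrt{D+2\ln(1/\delta)},\quad
\Lambda=16\beta^2D+2\ln(1/\delta),
\]
so that $\Lambda=\tilde O(R^2d^2+d)$. Finally, define
\begin{align*}
\Phi_1(a,a_0)&=\min\big\{T,\ \sqrt{aT},\ a_0^{1/3}T^{2/3}\big\},\\
\Phi_2(a,a_0)&=\min\Big\{T,\ \frac{a}{\epsilon u_0},\ \sqrt{\frac{a_0T}{\epsilon}}\Big\}.
\end{align*}
When the arguments are omitted, $\Phi_i$ means $\Phi_i(\kappa\Lambda,\kappa_0\Lambda)$.

\subsection{Regret with a known baseline reward}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:norm} hold. With probability at least $1-4\delta$, Algorithm~\ref{alg} satisfies \eqref{eq:constraint} and, for all $T\ge1$,
\begin{equation}\label{eq:main}
\Reg(T)\le7\Phi_1+45\Phi_2 .
\end{equation}
If Assumption~\ref{as:gap} also holds, then on the same event
\begin{equation}\label{eq:gap}
\Reg(T)\le7\sqrt{\kappa\Lambda T}+\frac{117\,\kappa\Lambda\,\Delta_h}{\epsilon u_0(\epsilon u_0+\Delta_l)}+\ln\frac1\delta .
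\end{equation}
\end{theorem}

\begin{proof}
The proof uses Theorem~\ref{thm:width} below, which bounds sums of the widths $W_t$. Let $\mathcal A$ be the set of active rounds up to $T$, and let $X_t=r_t^+\mathbf 1\{t\text{ is active}\}$. We work on the intersection of four events: $\mathcal E$, the event of Lemma~\ref{lem:safe}, the event of Lemma~\ref{lem:info}, and the event of Lemma~\ref{lem:ville}(a) for $X_t$. It has probability at least $1-4\delta$, and \eqref{eq:constraint} holds on it.

Since $l_t=h_t$, a passive round $t>T_0$ has $\alpha f_t^*\le\fu_t\le l_t\le u_0$, and hence $r_t=0$.

In an active round, Lemma~\ref{lem:geom} bounds the regret of $P_t$ by $M_t$ and the regret of $G_t$ by $2W_t$. The baseline can be drawn only if the round is throttled, and then its regret is at most $2W_t$. Moreover,
\[
\pi_tM_t\le q_tW_t\le W_t .
\]
Indeed, in a throttled round the first two expressions both equal $\eta M_t$. In any other active round, $q_t=1$ and $\pi_t\le\rho_t$. It follows that $\bar X_t\le3W_t$. By Lemma~\ref{lem:ville}(a) and Theorem~\ref{thm:width},
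\[
\Reg(T)\le T_0+\ln\frac1\delta+6\sum_{t\in\mathcal A}W_t
\le\frac{\Lambda}{\epsilon}+7\Phi_1+44\Phi_2 .
\]
Here we used $\Lambda\ge1+2\ln(1/\delta)$. If $T\ge\Lambda/\epsilon$, then $\Lambda/\epsilon\le\Phi_2$. If $T<\Lambda/\epsilon$, then $\Phi_2=T\ge\Reg(T)$. This proves \eqref{eq:main}.

Under Assumption~\ref{as:gap}, the same estimates give
\[
\bar X_t\le3q_tW_t+\Delta_h\mathbf 1\{t\text{ is throttled}\}\qquad(t\in\mathcal A).
\]
By Cauchy--Schwarz and \eqref{eq:budget}, $\sum_{t\in\mathcal A}q_tW_t\le\sqrt{6\kappa\Lambda T/5}$. A throttled round has $W_t>\eta M_t\ge\epsilon u_0/6$ and $\Delta_l\le b_t-u_0\le2W_t$, so $8W_t\ge\epsilon u_0+\Delta_l$. By the second bound in \eqref{eq:sums}, the number of throttled rounds is therefore at most $57.6\,J$, where
\[
J=\frac{\kappa\Lambda}{\epsilon u_0(\epsilon u_0+\Delta_l)} .
\]
Since $\epsilon u_0+\Delta_l\le1$, the first $T_0\le J$ rounds cost at most $J\Delta_h$. Lemma~\ref{lem:ville}(a) now gives \eqref{eq:gap}. \qed
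\end{proof}

\begin{remark}
Take $B=R=1$ and $\gamma_k=1$. For every stopping rule, \eqref{eq:main} gives
\[
\Reg(T)=\tilde O\big((dKT)^{2/3}+dK\sqrt{T/\epsilon}\big),
\]
with no dependence on $p^*$, $u_0$ or the gaps.

The bound \eqref{eq:gap} has the same form as \eqref{eq:old}. It replaces $1/p^*$ by $1/\sqrt{p^*}$ in the first term. In the second term it replaces $K^2d^4/(p^*)^4$ by $Kd^2/p^*$ and the cube of $\epsilon u_0+\Delta_l$ by its first power. For fixed $\delta$, the factor $\ln^2T$ that $\Lambda$ brings to the second term can be moved into the first, because $a\ln^2T\le\sqrt T+O(a\ln^2(2+a))$.

At $\epsilon=1$ the constraint is void and $\Phi_2\le\Phi_1$. So Theorem~\ref{thm:main} also gives a bound free of $p^*$ for the unconstrained model of \cite{li2016}.
\end{remark}

Two lemmas prepare the proof of Theorem~\ref{thm:width}. We measure the information gained in round $t$ by
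\[
I_t=\min\Big\{1,\sum_{k\le O_t}z_t(a^t_k)^2\Big\},\qquad
\iota_t(A)=\E[I_t\mid\F_t,A_t=A].
\]

\begin{lemma}\label{lem:width}
In every round, $W_t^2\le\kappa\,\iota_t(G_t)$ and $W_t^2\le\kappa_0\,\iota_t(P_t)$.
\end{lemma}
\begin{proof}
Let $z_1,z_2,\dots$ be the widths of the items of $G_t$ in order, and let $Z=\sum_kz_k^2$. Assumption~\ref{as:f} gives $W_t\le\min\{1,B\sum_k\gamma_kz_k\}$. By Cauchy--Schwarz,
\[
W_t^2\le\min\{1,B^2C_\gamma Z\}\le\max\{1,B^2C_\gamma\}\min\{1,Z\}.
\]
The lists $G_t$ and $P_t$ contain the same items, and each is fully observed with probability at least $p^*$. So $\iota_t(G_t)$ and $\iota_t(P_t)$ are both at least $p^*\min\{1,Z\}\ge W_t^2/\kappa$.

The first item of $P_t$ is always observed, so $\iota_t(P_t)\ge\max_kz_k^2$. Combining this with $W_t\le BS_\gamma\max_kz_k$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:info}
With probability at least $1-\delta$, we have $\sum_{t\le T}\E[I_t\mid\F_t]\le\Lambda$ for all $T$.
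\end{lemma}
\begin{proof}
The trace of $V_T$ is at most $d+KT$. Hence $\ln\det V_T\le D$, and $\beta_t\le\beta$ for $t\le T$.

Let $Y_t=\sum_{k\le O_t}\|x_{t,a^t_k}\|^2_{V_{t-1}^{-1}}$. Since $\det(I+H)\ge1+\tr H$ for positive semidefinite $H$, we have $\det V_t\ge(1+Y_t)\det V_{t-1}$. Using $z_t(a)\le2\beta\|x_{t,a}\|_{V_{t-1}^{-1}}$ and $\beta\ge1$, we get
\[
I_t\le4\beta^2\min\{1,Y_t\}\le8\beta^2\ln(1+Y_t)\le8\beta^2\ln\frac{\det V_t}{\det V_{t-1}} .
\]
Thus $\sum_{t\le T}I_t\le8\beta^2D$, and Lemma~\ref{lem:ville}(b) gives the claim. \qed
\end{proof}

\begin{theorem}\label{thm:width}
Let $\mathcal A$ be the set of active rounds up to $T$. On the event of Lemma~\ref{lem:info},
\begin{equation}\label{eq:budget}
\sum_{t\in\mathcal A}\pi_tW_t^2\le\kappa_0\Lambda,\qquad
\sum_{t\in\mathcal A}q_tW_t^2\le\tfrac65\kappa\Lambda .
\end{equation}
If $\mathcal E$ also holds, then
\begin{equation}\label{eq:sums}
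\sum_{t\in\mathcal A:\ \rho_t\le\eta}W_t\le\sqrt{6/5}\;\Phi_1,\qquad
\sum_{t\in\mathcal A:\ \rho_t>\eta}W_t\le\tfrac{36}{5}\,\Phi_2 .
\end{equation}
\end{theorem}
\begin{proof}
In an active round,
\[
\E[I_t\mid\F_t]=\pi_t\,\iota_t(P_t)+(1-\pi_t)q_t\,\iota_t(G_t),\qquad 1-\pi_t\ge\tfrac56 .
\]
So \eqref{eq:budget} follows from Lemmas \ref{lem:width} and \ref{lem:info}. Both sums in \eqref{eq:sums} are at most $T$, because $W_t\le1$. We bound them further in turn.

\textbf{Case 1: rounds with $\rho_t\le\eta$.} Here $q_t=1$ and $\pi_t=W_t/M_t\ge W_t$. Over these rounds, \eqref{eq:budget} gives $\sum W_t^2\le\frac65\kappa\Lambda$ and $\sum W_t^3\le\kappa_0\Lambda$. By H\"older's inequality,
\[
\sum W_t\le\min\big\{\sqrt{6\kappa\Lambda T/5},\ (\kappa_0\Lambda)^{1/3}T^{2/3}\big\}.
\]

\textbf{Case 2: rounds with $\rho_t>\eta$.} Here $\pi_t=\eta$. Also $q_t\ge\eta/\rho_t$, so $q_tW_t\ge\eta M_t\ge\eta u_0$. Over these rounds, \eqref{eq:budget} gives $\eta\sum W_t^2\le\kappa_0\Lambda$ and $\eta u_0\sum W_t\le\frac65\kappa\Lambda$. Therefore
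\[
\sum W_t\le\min\Big\{\sqrt{\frac{6\kappa_0\Lambda T}{\epsilon}},\ \frac{36\,\kappa\Lambda}{5\,\epsilon u_0}\Big\}.
\]
This proves \eqref{eq:sums}. \qed
\end{proof}

Apart from the inequality $\kappa\ge1$, the analysis uses $\kappa$ only through Lemma~\ref{lem:width}. The same algorithm therefore benefits from any additional structure that improves this lemma. An example is the disjunctive model used in the experiments of \cite{wang2021}.

\begin{corollary}\label{cor:click}
Suppose that the weights are conditionally independent Bernoulli variables, the user stops at the first weight equal to $1$, the discounts are nonincreasing, and
\[
f(A,w)=\sum_k\gamma_kw(a_k)\prod_{i<k}(1-w(a_i)).
\]
Then, on the event of Theorem~\ref{thm:main} and for any $p^*$,
\[
\Reg(T)\le14\sqrt{K\Lambda T}+\frac{180K\Lambda}{\epsilon u_0}.
\]
\end{corollary}
The proof is in Appendix~\ref{app:click}.

\subsection{Regret with an unknown baseline reward}

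\begin{theorem}\label{thm:unknown}
Run Algorithm~\ref{alg} with the intervals \eqref{eq:base}. Then the conclusions of Theorem~\ref{thm:main} hold with probability at least $1-5\delta$, with the constant $7$ replaced by $13$ in \eqref{eq:main} and \eqref{eq:gap}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:base}, the failure probability increases by $\delta$. The proof of Theorem~\ref{thm:main} used $l_t=h_t$ only to exclude passive rounds $t>T_0$ with
\[
\fu_t>l_t,\qquad\fl_t<h_t,\qquad W_t<h_t-l_t .
\]
In such a round the two intervals intersect, so
\[
r_t\le\max\{\fu_t,h_t\}-l_t\le W_t+(h_t-l_t)\le4e_t .
\]
Each of these rounds plays $A_0$, so their counters $n_t$ are distinct elements of $\{1,\dots,T-1\}$. Their total regret is thus at most $8R\sqrt{2T\ln(2T^2/\delta)}$.

Since $D\ge\ln(1+T)\ge\ln2$, we have
\[
R^2\ln(2T^2/\delta)\le3R^2\big(D+2\ln(1/\delta)\big)\le\frac{3\Lambda}{16\ln2}.
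\]
The additional regret is therefore at most $6\sqrt{\Lambda T}$, which proves the claim for \eqref{eq:gap}. For \eqref{eq:main} we may assume $T\ge\Lambda/\epsilon$ as before, and then $\sqrt{\Lambda T}\le\Phi_1$. \qed
\end{proof}

\subsection{A matching lower bound}

Fix the parameters $T,d,K,B,R,\gamma,p^*,\epsilon,u_0$, and let $\alpha=1$. Call an agent \emph{conservative} if, on every instance with these parameters, it satisfies \eqref{eq:constraint} up to time $T$ with probability at least $3/4$. The agent may know all the parameters and may use unlimited computation.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $R>0$, $p^*\in[0,1]$ and $\epsilon,u_0\in(0,1/2]$. Choose $\nu_2,\dots,\nu_K\in[0,1]$ such that $\Gamma=B\sum_{k\ge2}\gamma_k\nu_k\ge1$, and put
\[
\kappa'=\frac{\Gamma^2}{p^*\sum_{k\ge2}\nu_k^2},\qquad
\kappa_0'=\frac{\Gamma^2}{1+p^*(K-1)} .
\]
Consider either of the following cases:
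\begin{itemize}
\item[\rm(a)] $m=d-1\ge32\ln(16T)$, and the agent may additionally be told $f(A_t,w_t)$ exactly after each round;
\item[\rm(b)] $d\ge2$ and $m=1$.
\end{itemize}
For every conservative agent there is an instance, with fixed contexts and satisfying Assumptions \ref{as:f}--\ref{as:gap}, on which
\[
\Reg(T)\ge c\sum_{i=1}^2\Phi_i\big(\kappa'R^2m^2,\ \kappa_0'R^2m^2\big)
\]
with probability at least $1/3$. Here $c>0$ is an absolute constant.
\end{theorem}

In the hard instances, a rewarding list must begin with one pinned item whose weight is known. The agent can learn only by waiting for a user who reads further, or by displacing the pinned item and losing that round's reward. We show that no list improves on a known action until a fixed amount of information has been collected. The horizon and the constraint both limit how fast this can happen. The full proof is in Appendix~\ref{app:lower}.

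\begin{corollary}\label{cor:minimax}
Let $\gamma_k=1$ for all $k$, and let $B,R\ge1$, $d,K\ge2$ and $\epsilon,u_0\in(0,1/2]$. For every $p^*\in[0,1]$, the minimax expected regret of conservative agents is
\[
\tilde\Theta\big(\Phi_1(a,a_0)+\Phi_2(a,a_0)\big),
\]
where
\[
a=\frac{(BRd)^2K}{p^*},\qquad a_0=(BRd)^2\min\Big\{\frac{K}{p^*},K^2\Big\}.
\]
The hidden factors are polynomial in $\ln(2KT)$. The rate is the same for known and unknown baseline rewards.
\end{corollary}
\begin{proof}
For the upper bound, take $\delta=1/(20T)$ in Theorems \ref{thm:main} and \ref{thm:unknown}. The failure event then contributes at most $1/4$ to the expected regret.

For the lower bound, take $\nu_k=1$. Then $\Gamma=B(K-1)$, so $\kappa'\ge\kappa/2$ and $\kappa_0'\ge\kappa_0/8$. Use case (a) if $d-1\ge32\ln(16T)$. Otherwise $d=O(\ln(2T))$, and case (b) loses only logarithmic factors. Since $\alpha=1$, the regret is nonnegative, so the bound in probability gives a bound in expectation. \qed
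\end{proof}

\begin{remark}[Price of conservatism]
The part of the lower bound that gives $\Phi_1$ does not use the constraint. So $\Phi_1$ is the minimax rate of the unconstrained problem.

Take $B=R=1$ and $u_0=1/2$ in Corollary~\ref{cor:minimax}. We always have $\Phi_2(a,a_0)\le2Kd^2/(p^*\epsilon)$. If $p^*\le\epsilon/K$, then $\sqrt{a_0T/\epsilon}\le\sqrt{aT}$. Together with the identity
\[
\sqrt{a_0T/\epsilon}=\big(a_0^{1/3}T^{2/3}\big)^{3/4}\big(a_0/\epsilon^2\big)^{1/4},
\]
this gives $\Phi_2(a,a_0)\le\Phi_1(a,a_0)+K^2d^2/\epsilon^2$.

The exponent $2$ is optimal. Let $p^*=0$, fix $d$ and $K$, and take $T=\lceil\epsilon^{-b}\rceil$ with $1<b<3$. As $\epsilon\to0$, the regret is $\Omega(\epsilon^{-(b+1)/2})$. This exceeds $T^{2/3}$ by a power of $1/\epsilon$, and the exponent $(b+1)/2$ tends to $2$ as $b\to3$. The hard instances have a fixed baseline gap, the situation in which the price under bandit feedback is at most linear in $1/\epsilon$ \cite{yang2022}.
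\end{remark}

\begin{remark}[Position discounts]
Let $B,R\ge1$. The choice $\nu_k=1$ also gives matching bounds whenever $\Gamma\ge1$ and $KC_\gamma=O((\sum_{k\ge2}\gamma_k)^2)$. This covers $\gamma_k=1/\log_2(k+1)$ for $K\ge3$. For arbitrary discounts with $\sum_{k\ge2}\gamma_k^2\ge1$, the choice $\nu_k=\gamma_k$ gives $\kappa'\ge\kappa/2$. In that case, if $p^*>0$, the term $\sqrt{\kappa\Lambda T}$ is optimal up to logarithms for all large $T$.
\end{remark}

\begin{remark}[Probes are necessary]
Consider the two instances of case (b) in Appendix~\ref{app:lower}, with $p^*=0$, $u=1/2$ and $\Delta=1/80$. An exact oracle returns only lists that begin with the pinned item. An agent that plays only oracle outputs and the baseline, such as $C^4$-UCB, therefore receives identically distributed feedback on both instances. In every round its two regrets sum to at least $\Delta$. Its expected regret on one of the instances is thus at least $T/160$.
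\end{remark}

\section{Discussion and Conclusion}

We have determined the minimax regret of the undiscounted $C^4$-bandit, up to logarithms, for every probability of full observation. An agent can learn from users who read deep into a list, or by promoting uncertain items to the top. One randomized rule attains the better of the two rates without knowing which applies. When deep reading is rare, the agent has to rely on promotion, and the price of conservatism rises from order $1/\epsilon$ to order $1/\epsilon^2$.

Some questions remain open. Our upper bounds hold for all discounts, but for rapidly decaying discounts we have not shown that they are tight at every horizon. The lower bound in case (a) uses exponentially many items, so a small ground set may allow a better dependence on $d$. In the Bernoulli click model, variance-aware estimation saves a further factor $\sqrt K$ in the unconstrained problem \cite{liu2023}, and Corollary~\ref{cor:click} does not include this saving.

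\newpage
\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write
\[
c_1=1+p^*(K-1),\qquad c_2=p^*\sum_{k\ge2}\nu_k^2\le c_1,\qquad \Psi=\frac{(mR\Gamma)^2}{102400}.
\]
A fraction with denominator zero is read as $+\infty$. We use two settings of a reward level $u$ and a scale $\Delta$:
\begin{align*}
\text{Setting I:}\quad&u=\tfrac12,&
\Delta&=\min\Big\{\frac1{80},\ \sqrt{\frac{\Psi}{2c_2T}},\ \Big(\frac{\Psi}{4c_1T}\Big)^{1/3}\Big\};\\
\text{Setting II:}\quad&u=u_0,&
\Delta&=\min\Big\{\frac1{80},\ \frac{\Psi}{c_2\epsilon u_0T},\ \sqrt{\frac{\Psi}{c_1\epsilon T}}\Big\}.
\end{align*}
Up to absolute constants, $\Delta T$ equals the $\Phi_1$ term of the theorem in Setting I and the $\Phi_2$ term in Setting II. The larger of the two terms is at least half their sum. So it suffices to find, in each setting, an instance on which $\Reg(T)\ge\Delta T/2$ with probability at least $1/3$.

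\paragraph{The instances.}
Let $\zeta=20\Delta/\Gamma\le1/4$ and $v=(u-\Delta)^+$. There is a pinned item $o$, and there are items $(k,s)$ for $2\le k\le K$. In case (a), $s$ ranges over $\{-1,1\}^m$. In case (b), only $s=1$ is used. For $g\in\mathbb R^m$, set
\[
x_o=\frac{(1,0)}{\sqrt2},\qquad
x_{(k,s)}=\frac{(1,\ \nu_ks/\sqrt m)}{\sqrt2},\qquad
\theta_*=\sqrt2\Big(\frac12,\ \frac{\zeta g}{\sqrt m}\Big),
\]
padded with zeros to dimension $d$ if necessary. The expected weights are
\[
w(o)=\tfrac12,\qquad w(k,s)=\tfrac12+\zeta\nu_k\langle s,g\rangle/m .
\]
If $\|g\|_2^2\le4m$, then $\|\theta_*\|_2^2\le\frac12+8\zeta^2\le1$ and $|w(k,s)-\frac12|\le2\zeta\le\frac12$, so Assumption~\ref{as:norm} holds. The noises are independent $\mathcal N(0,R^2)$ variables. Independently of everything else, the user reads the whole list with probability $p^*$ and otherwise reads only the first item.

The actions fall into three classes.
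\begin{itemize}
\item The \emph{neutral} actions are the list $(o)$, with constant reward $u$, and the baseline, with reward $u_0\le u$.
\item The \emph{regular} lists are those of the form $A=(o,(2,s_2),\dots,(K,s_K))$. Their reward is
\[
f(A,w)=v+\min\Big\{2\Delta,\ \Big(B\sum_{k\ge2}\gamma_k\big(w(a_k)-\tfrac12\big)-10\Delta\Big)^+\Big\}.
\]
\item All other lists are \emph{irregular} and have reward $0$.
\end{itemize}
Assumption~\ref{as:f} holds. Assumption~\ref{as:gap} holds with $\Delta_l=\Delta_h$, since the contexts are fixed and $f_t^*\ge u\ge u_0$.

For a regular list, put $\bar s=B\sum_{k\ge2}\gamma_k\nu_ks_k/\Gamma\in[-1,1]^m$. Its expected reward equals
\begin{equation}\label{eq:reward}
v+\min\Big\{2\Delta,\ 20\Delta\Big(\frac{\langle\bar s,g\rangle}{m}-\frac12\Big)^+\Big\}.
\end{equation}
This is $v$ if $\langle\bar s,g\rangle\le m/2$. It is $v+2\Delta\ge u+\Delta$ if $\langle\bar s,g\rangle\ge0.6m$.

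\paragraph{The cost of information.}
Give a \emph{charge} of $c_1$ to an irregular list, $c_2$ to a regular list and $0$ to a neutral action. The charge is an upper bound on the expected sum of $\nu_k^2$ over the items $(k,s)$ observed in the round. Let $n_1(t)$ and $n_2(t)$ count the irregular and regular lists played up to round $t$. Define the total charge and a threshold by
\[
Q_t=c_1n_1(t)+c_2n_2(t),\qquad N=\frac{\Psi}{\Delta^2}=\frac{m^2R^2}{256\zeta^2}.
\]

\emph{Claim 1. In Setting I, $Q_T>N$ implies $\Reg(T)\ge\Delta T$.}

The choice of $\Delta$ gives $c_2T\le N/2$ and $4c_1\Delta T\le N$. So $Q_T>N$ forces $n_1(T)>N/(2c_1)\ge2\Delta T$. Each irregular list has regret at least $1/2$, and no round has negative regret. This proves the claim.

\emph{Claim 2. In Setting II, suppose that \eqref{eq:constraint} holds at a time $t\le T$ and that every regular list played up to $t$ has reward $v$. Then $Q_t\le N$.}

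The constraint reads $u_0n_1(t)+\min\{\Delta,u_0\}n_2(t)\le\epsilon u_0t$. Since $c_2\le c_1$, it follows that
\[
Q_t\le\epsilon T\max\{c_1,\ c_2u_0/\Delta\}.
\]
The right side is at most $N$ by the choice of $\Delta$. This proves the claim.

Call round $t\le T$ \emph{early} if $Q_{t-1}\le N$. The \emph{stopped game} ends as soon as the agent chooses an action that makes $Q_t>N$, before any feedback on that action is given. The value of $Q_t$ is determined before the user responds in round $t$. Hence, in the stopped game,
\begin{equation}\label{eq:charge}
\E\Big[\sum_{\text{observations of items }(k,s)}\nu_k^2\Big]
\le\E\sum_{t\le T}(Q_t-Q_{t-1})\mathbf 1\{Q_t\le N\}\le N .
\end{equation}

\paragraph{Case (a).}
Draw $g\sim\mathcal N(0,I_m)$. Consider an auxiliary version of the stopped game in which the reward reported for a regular list is always $v$. This game is defined for every $g$, and \eqref{eq:charge} holds in it.

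Let $\mathcal H_t$ be generated by the agent's random seed and the feedback up to round $t$ in the auxiliary game. The feedback depends on $g$ only through linear observations with independent Gaussian noise. So the law of $g$ given $\mathcal H_t$ is $\mathcal N(\mu_t,\Sigma_t)$, where
\[
\Sigma_t^{-1}=I+\frac{\zeta^2}{m^2R^2}\sum\nu_k^2\,ss^\top
\]
and the sum runs over the observations of items $(k,s)$ made so far. Applying $1-1/x\le x-1$ to the eigenvalues of $\Sigma_T^{-1}$, and then \eqref{eq:charge}, we obtain
\[
\E\|\mu_T\|_2^2=\E\tr(I-\Sigma_T)\le\E\tr(\Sigma_T^{-1}-I)\le\frac{\zeta^2N}{mR^2}=\frac m{256}.
\]
The process $\mu_t$ is a martingale. By Doob's maximal inequality, $\max_{t\le T}\|\mu_t\|_2\le\sqrt m/4$ with probability at least $15/16$.

Suppose that a regular list is chosen in an early round $t$. Its vector $\bar s_t$ is $\mathcal H_{t-1}$-measurable and has norm at most $\sqrt m$. Since $\Sigma_{t-1}\preceq I$, the variable $\langle\bar s_t,g-\mu_{t-1}\rangle$ is conditionally a centered Gaussian with variance at most $m$. It exceeds $m/4$ with probability at most $e^{-m/32}\le1/(16T)$. By a union bound, with probability at least $7/8$, every regular list chosen in an early round satisfies
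\begin{equation}\label{eq:flat}
\langle\bar s_t,g\rangle\le\sqrt m\,\|\mu_{t-1}\|_2+m/4\le m/2 .
\end{equation}

Call $g$ \emph{typical} if $\|g\|_2^2\le4m$ and $\|g\|_1\ge0.6m$. Since $m>88$, Chebyshev's inequality bounds the probability that $g$ is not typical by
\[
\frac2{9m}+\frac{1-2/\pi}{(\sqrt{2/\pi}-0.6)^2\,m}<\frac{10}m<\frac18 .
\]
A typical $g$ defines a valid instance. Taking every $s_k$ equal to the sign vector of $g$ in \eqref{eq:reward} shows that its optimal reward is at least $u+\Delta$.

Now run the real game and the auxiliary game with the same $g$, seed, noises and stopping decisions. On the event \eqref{eq:flat}, every reward reported in the auxiliary game is correct. By induction, the two games then choose the same actions in all early rounds. For each typical $g$, the constraint fails in the real game with probability at most $1/4$. So with probability at least $1-\frac18-\frac18-\frac14=\frac12$, the following three statements all hold in the real game:
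\begin{itemize}
\item $g$ is typical;
\item every regular list played in an early round has reward $v$;
\item the constraint holds up to time $T$.
\end{itemize}

Work on this event. If $Q_T\le N$, then every round is early and earns at most $u$, so $\Reg(T)\ge\Delta T$. In Setting I, Claim 1 gives the same conclusion when $Q_T>N$. In Setting II, Claim 2 shows that $Q_t\le N$ whenever round $t$ is early, so $Q_T\le N$ by induction.

Averaging over the prior, we find a typical $g$ for which $\Reg(T)\ge\Delta T$ with probability at least $1/2$.

\paragraph{Case (b).}
Take $g\in\{-1,+1\}$, and write $\Prob_-$ and $\Prob_+$ for the two laws. There is only one regular list. Its reward is $v$ under $\Prob_-$ and $v+2\Delta$ under $\Prob_+$.

One observation of item $(k,1)$ has Kullback--Leibler divergence $2\zeta^2\nu_k^2/R^2$ between the two instances. By the chain rule and \eqref{eq:charge}, the divergence between the two stopped games is at most $2\zeta^2N/R^2=1/128$. The event
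\[
F=\{Q_T\le N,\ n_2(T)\le T/2\}
\]
is determined by the stopped game. Pinsker's inequality therefore gives $\Prob_+(F)\ge\Prob_-(F)-1/16$.

Under $\Prob_+$, every action other than the regular list has regret at least $\Delta$. So $F$ implies $\Reg(T)\ge\Delta T/2$.

Under $\Prob_-$, the optimal reward is $u$. Suppose that the constraint holds and $F$ fails. There are three possibilities.
\begin{itemize}
\item If $Q_T>N$, then we are in Setting I by Claim 2, and Claim 1 gives $\Reg(T)\ge\Delta T$.
\item If $n_2(T)>T/2$ and $\Delta\le u$, then each regular play has regret $\Delta$, so $\Reg(T)\ge\Delta T/2$.
\item If $n_2(T)>T/2$ and $\Delta>u$, then we are in Setting II and $v=0$. The constraint gives $n_2(T)\le\epsilon T\le T/2$, a contradiction.
\end{itemize}
Consequently,
\begin{align*}
\Prob_-\big(\Reg(T)\ge\tfrac{\Delta T}2\big)+\Prob_+\big(\Reg(T)\ge\tfrac{\Delta T}2\big)
&\ge\big(1-\Prob_-(F)-\tfrac14\big)+\big(\Prob_-(F)-\tfrac1{16}\big)\\
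&=\tfrac{11}{16}.
\end{align*}
One of the two probabilities exceeds $1/3$, which completes the proof. \qed

\section{Proof of Corollary \ref{cor:click}}\label{app:click}

We show that $W_t^2\le4K\iota_t(G_t)$ on $\mathcal E$. The recursion below is the bottom-up argument of Wang and Chen \cite{wangchen2017}, followed by a truncation.

Let $n=|G_t|$, and index weights and widths by their positions in $G_t$. For $y\in[0,1]^n$, define
\[
F_{n+1}(y)=0,\qquad F_k(y)=\gamma_ky_k+(1-y_k)F_{k+1}(y).
\]
Then $F_1=f(G_t,\cdot)$, and $0\le F_{k+1}\le\gamma_k$ because the discounts are nonincreasing. With $w$ the true weight vector,
\[
F_k(y)-F_k(w)=(y_k-w_k)\big(\gamma_k-F_{k+1}(y)\big)+(1-w_k)\big(F_{k+1}(y)-F_{k+1}(w)\big).
\]
Let $D_k=F_k(U_t)-F_k(L_t)\le1$. Apply the identity with $y=U_t$ and with $y=L_t$, and subtract. Since $L_t\le w\le U_t$, this gives
\[
D_k\le z_k+(1-w_k)D_{k+1}.
\]

When $G_t$ is played, $\Prob(O_t\ge k)=\prod_{i<k}(1-w_i)$ for $k\le n$. Here and below, probabilities are conditional on $\F_t$ and $A_t=G_t$. Let $j$ be the first index with $z_1+\dots+z_j\ge1$, or $j=n+1$ if there is none. Unrolling the recursion up to $j$ gives
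\[
W_t=D_1\le\sum_{k<j}\Prob(O_t\ge k)\,z_k+\Prob(O_t\ge j).
\]
Each of the two terms is at most $\E[Y]$, where $Y=\min\{1,\sum_{k\le O_t}z_k\}$. By Cauchy--Schwarz, $Y^2\le KI_t$. Hence $W_t^2\le4\E[Y^2]\le4K\iota_t(G_t)$.

The proofs of Theorems \ref{thm:width} and \ref{thm:main} now apply with $4K$ in place of $\kappa$ and with $\kappa_0$ unchanged. They give $\Reg(T)\le7\sqrt{4K\Lambda T}+45\cdot4K\Lambda/(\epsilon u_0)$, as claimed. \qed

\end{document}
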